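\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Reg}{\mathcal R_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Buffer Size Divides Mixing Time: Tight Regret Bounds for\\
Limited Memory Pairwise Learning on Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online pairwise learning scores each new example against all earlier ones,
although the learner can keep only a few of them. One stored example suffices
for independent data. We determine what dependence costs. Consider a stream of
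length $T$ with mixing time $\tau$, a symmetric convex Lipschitz loss, and a
buffer of $s\le T/\tau$ examples. Up to logarithmic factors, the minimax
all-pairs regret is $\sqrt{T(1+\tau/s)}$ for smooth losses and $\sqrt{T\tau}$
without smoothness. Thus the buffer divides the mixing time in the first case
and is no better than a single example in the second. The algorithm for smooth
losses has a dimension-free guarantee and computes $O(T)$ gradients. It uses a
moving average to profit from correlations in the stream, and this profit pays
for the statistical error that the same correlations cause. The lower bounds
hold on stationary reversible Markov chains, against every algorithm with a
comparable number of bits of memory.
\end{abstract}

\section{Introduction}

In AUC maximization, bipartite ranking and metric learning, the loss is attached
to two examples rather than one. The online form of these problems pairs each
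arriving example with all of its predecessors. Online gradient descent (OGD) has
regret $O(\sqrt T)$ on every sequence if it stores the whole history
\cite{zinkevich}. The difficulty is to do as well with little memory.

Two extremes have been analyzed. For arbitrary sequences, Kar et al.\
\cite{kar} obtain regret $\tilde O(T/\sqrt s+\sqrt T)$ from a buffer of $s$
examples, which is $\tilde O(\sqrt T)$ only when $s$ is nearly $T$. For iid
data, Yang et al.\ \cite{yang} obtain the optimal excess risk with $s=1$. Streams
from sensors, user sessions and simulations lie in between: they are correlated
over some time scale $\tau$ and nearly independent beyond it.

AlQuabeh, de Vazelhes and Gu \cite{aogd} set out to remove the iid assumption
while keeping a constant buffer and $O(T)$ gradient computations. They combine a
moving average with one random past example, and state a $\sqrt T$ regret bound
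for smooth losses. Their work raises the question studied here: \emph{how much
memory does it take to compensate for dependence?}

Keeping one example in every $\tau$ gives regret of order $\sqrt{T\tau}$. It is
not clear that a buffer can improve on this. The stream contains only $T/\tau$
independent observations, so no method can guarantee excess risk below order
$\sqrt{\tau/T}$. A buffer of $s\le T/\tau$ examples describes the history with
error $1/\sqrt s$, which is larger still. We show that this pessimism is right
for nonsmooth losses and wrong for smooth ones (Table~\ref{tab}).

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\hline
\textbf{Result}&\textbf{Stream}&\textbf{Convex loss}&\textbf{Buffer}&\textbf{Guarantee}\\
\hline
\cite{zinkevich}&arbitrary&Lipschitz&$T$&$O(\sqrt T)$\\
\cite{kar}&arbitrary&Lipschitz&$s$&$\tilde O(T/\sqrt s+\sqrt T)$\\
\cite{yang}&iid&Lipschitz&$1$&excess risk $\tilde O(1/\sqrt T)$\\
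\hline
Theorems \ref{th:smooth}, \ref{th:lower}&$\tau$-mixing&Lipschitz, smooth&$s\le T/\tau$&$\tilde\Theta(\sqrt{T(1+\tau/s)})$\\
Theorems \ref{th:nonsmooth}, \ref{th:lower}&$\tau$-mixing&Lipschitz&$s\le T/\tau$&$\tilde\Theta(\sqrt{T\tau})$\\
\hline
\end{tabular}
\caption{Guarantees are for all-pairs regret unless stated otherwise. The bound
of \cite{kar} also contains a Rademacher complexity constant.}
\label{tab}
\end{table}

The contributions are the following.
\begin{itemize}
\item For smooth losses we give an algorithm with regret
$\tilde O(\sqrt{T(1+\tau/s)}+\tau)$. For instance, when $\tau=s=T^{1/3}$, random
buffers give exponent $5/6$, discarding data gives $2/3$, and the new algorithm
gives the optimal $1/2$.
\item We prove a matching lower bound for $s\le T/\tau$. It counts bits, so it
also covers moving averages and sketches. In particular, convexity, Lipschitz
continuity and smoothness alone cannot yield the constant-buffer guarantee
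sought in \cite{aogd}.
\item For nonsmooth losses we prove that one stored example is already optimal,
up to logarithmic factors, among all buffer sizes up to $T/\tau$.
\end{itemize}
Section 2 fixes the setting and Section 3 describes the algorithm. Section 4
states the bounds, Section 5 discusses related work, and Section 6 lists what
remains open. All proofs are in the appendix.

\section{Problem Setting}

Let $\ell:\mathbb R^d\times\cZ^2\to\mathbb R$ be a pairwise loss and let $B$ be
the Euclidean unit ball. The space $\mathbb R^d$ may be a random feature space,
as in \cite{aogd}. In round $t$ the learner chooses $w_t\in\mathbb R^d$,
receives $z_t$, and pays $L_t(w_t)$, where $L_1=0$ and
\[
L_t(w)=\frac1{t-1}\sum_{i<t}\ell(w,z_t,z_i),\qquad
\Reg=\E\Big[\sum_{t\le T}L_t(w_t)-\min_{u\in B}\sum_{t\le T}L_t(u)\Big].
\]
The comparator is chosen in hindsight. The stream is independent of the
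learner's random choices.

Our algorithms store $O(s)$ examples and $O(1)$ vectors. The lower bounds allow
much more. Suppose $\cZ$ is finite and $b=\lceil\log_2|\cZ|\rceil$. An
\emph{$(s,\Lambda)$-learner} is any algorithm that carries at most
$\Lambda(sb+d)$ bits from one round to the next. It knows $\ell,T,\tau$ and $t$,
and has unlimited computation and a free read-only random string. The factor
$\Lambda\ge1$ accounts for numerical precision and constants.

\subsection{Assumptions}

\begin{assumption}[Convexity and Lipschitz continuity]\label{a:cvx}
Each $\ell(\cdot,z,z')$ is convex and $1$-Lipschitz.
\end{assumption}
\begin{assumption}[Symmetry]\label{a:sym}
$\ell(w,z,z')=\ell(w,z',z)$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a:smooth}
Each $\ell(\cdot,z,z')$ has a $1$-Lipschitz gradient.
\end{assumption}
\begin{assumption}[Mixing]\label{a:mix}
Every $z_t$ has the same unknown law $P$. For every $t$, the joint law of
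$(z_i)_{i\le t}$ and $(z_i)_{i\ge t+\tau}$ is within $T^{-10}$ of the product of
their laws in total variation.
\end{assumption}

The usual AUC, ranking and metric losses are symmetric. Other radii and
constants follow by rescaling. A stationary Markov chain with mixing time
$t_{\rm mix}$ satisfies Assumption~\ref{a:mix} with $\tau=O(t_{\rm mix}\log T)$.
Throughout, $\tau\le T$ is a positive integer, $T\ge2$, and $C$ is an absolute
constant that may change from line to line.

\section{Methodology}

Let $F(w)=\E\,\ell(w,z,z')$ for independent $z,z'\sim P$, and let $w^*$ minimize
$F$ on $B$. By symmetry, the Hoeffding decomposition of the gradient is
\begin{equation}\label{eq:hoeff}
\nabla\ell(w,z,z')=\nabla F(w)+g(w,z)+g(w,z')+e(w,z,z').
\end{equation}
Here $g(w,z)=\E_{z'}\nabla\ell(w,z,z')-\nabla F(w)$, and $e$ has mean zero in
either example when the other is fixed. Cut time into \emph{blocks}
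$I_1,I_2,\dots$ of length $\tau$ and, summing over complete blocks, put
\[
S_r=\sum_{t\in I_r}g(w^*,z_t),\qquad V=\sum_r\E\|S_r\|^2 .
\]
The quantity $V$ is $O(T)$ for iid data and can be of order $T\tau$ in general.
Estimating $w^*$ costs about $\sqrt V$, and the comparator can gain about
$\sqrt V$ by fitting fluctuations of the stream.

The algorithm does not avoid these costs. It earns them back. If $V$ is large,
gradients within a block point in a common direction, which their moving average
reveals. Under smoothness, a short step against this average gains order $V/R$
in total, where $R$ is the target regret. Since $\sqrt V-V/R\le R/4$, the gain
covers the cost whatever the value of $V$. Symmetry matters here: the same
function $g$ governs the forgotten history and the predictable current block.

The step is taken from a slowly changing \emph{anchor}. The anchor needs gradient
estimates whose error is controlled by $V$. Pairing the stream with stored
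references $y_1,\dots,y_n$ does not provide this, because it adds the persistent
error $\frac1n\sum_jg(w,y_j)$. By \eqref{eq:hoeff}, pairing the references with
each other adds exactly twice that error, so a jackknife combination cancels it.
The references then enter only through $e$. That term is averaged over about
$sT/\tau$ pairs of blocks, which gives the rate $\sqrt{T\tau/s}$.

We now fix the parameters. Replace $s$ by the least power of two that is at least
$\max\{2,\min\{s,\tau\}\}$, so that $2\le s\le2\tau$. For a small absolute
constant $c\le1/100$, set
\[
R=\sqrt{2T\tau/s}+\tau\ \ge\sqrt T,\qquad \mu=R/\tau\ge1,\qquad \gamma=c/\mu .
\]
Epoch $k=1,2,\dots$ consists of $12m_k$ consecutive blocks, where $m_k=2^k$. The
\emph{training blocks} are $I_1,I_4,I_7,\dots$, so epoch $k$ contains $4m_k$ of
them. The first anchor is $a_1=0$.

\begin{algorithm}[h]
\caption{Anchored moving average}\label{alg:main}
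\begin{algorithmic}[1]
\FOR{each round $t$, lying in epoch $k$}
\STATE Let $v$ be the mean of $\hat g_i$ over earlier rounds of the current
block ($v=0$ if there are none).
\STATE Play $w_t=a_k-v/(2\mu)$ and receive $z_t$.
\STATE Pick $\hat z$ uniformly from the $s$ buffer slots and set
$\hat g_t=\nabla\ell(a_k,z_t,\hat z)$, with $\hat g_1=0$.
\STATE Overwrite each slot with $z_t$, independently with probability $1/t$.
\STATE Pass $z_t$ to Algorithm~\ref{alg:anchor}, which returns $a_{k+1}$ when the
epoch ends.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Anchor update in epoch $k$, with $a=a_k$, $m=m_k$, $n=\min\{s,m\}$}
\label{alg:anchor}
\begin{algorithmic}[1]
\FOR{each of $m/n$ batches}
\STATE Store the first examples $y_1,\dots,y_n$ of the next $n$ training blocks.
\STATE As the examples $z'_1,\dots,z'_{n\tau}$ of the following $n$ training
blocks arrive, accumulate
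\[
\frac2{n\tau}\sum_{i=1}^{n\tau}\nabla\ell(a,z'_i,y_{1+(i\bmod n)})
-\frac1{n(n-1)}\sum_{j\ne j'}\nabla\ell(a,y_j,y_{j'}).
\]
\ENDFOR
\STATE Let $\hat G$ be the mean of the batch values. Set $x_0=0$ and draw $J$
uniformly from $\{0,\dots,m-1\}$.
\FOR{$j=0,\dots,m-1$}
\STATE Let $\zeta_j$ be the pair of first examples of the next two training blocks.
\STATE $x_{j+1}=\mathrm{Proj}_B\big(x_j-\gamma[\nabla\ell(x_j,\zeta_j)
-\nabla\ell(a,\zeta_j)+\hat G]\big)$.
\ENDFOR
\RETURN $x_J$
\end{algorithmic}
\end{algorithm}

The method stores $2s$ examples and $O(1)$ vectors, computes $O(T)$ gradients,
and has $\|w_t\|\le3/2$. An epoch amplifies rounding errors by at most $O(T)$,
because each step is nonexpansive in $x_j$ and $\hat G$ is $3$-Lipschitz in $a$.
There are $O(\log T)$ epochs, so $\Lambda=O(\log^2(dT))$ suffices.

\section{Regret Analysis}

The main result combines Theorems \ref{th:smooth}--\ref{th:lower} below.

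\begin{theorem}\label{th:main}
Let $1\le s\le T/\tau$ and $\Lambda=C\log^2(dT)$. In the worst case over
dimensions, losses and streams satisfying Assumptions \ref{a:cvx}, \ref{a:sym}
and \ref{a:mix}, the optimal regret of an $(s,\Lambda)$-learner is, up to factors
polylogarithmic in $T$,
\[
\sqrt{T(1+\tau/s)}\quad\text{with Assumption \ref{a:smooth}},\qquad\qquad
\sqrt{T\tau}\quad\text{without it}.
\]
\end{theorem}

\begin{remark}
Let $\tau=T^\theta$ with $0<\theta\le1/2$. The smallest buffer that attains regret
$T^{1/2+o(1)}$ has size $T^{\theta+o(1)}$ for smooth losses and $T^{1-o(1)}$ for
nonsmooth losses. For the second statement, apply the lower bound with mixing
time $\min\{\tau,\lfloor T/s\rfloor\}$.
\end{remark}

\subsection{Regret for Smooth Losses}

\begin{theorem}\label{th:smooth}
Under Assumptions \ref{a:cvx}--\ref{a:mix}, for all $s$, $\tau$ and $d$,
Algorithm~\ref{alg:main} satisfies
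\[
\Reg\le CR\log^2T-\frac V{32R}
\le C\Big(\sqrt{T(1+\tau/s)}+\tau\Big)\log^2T .
\]
\end{theorem}

When $s\tau\le T$, the term $\tau$ is dominated by the square root. The theorem
does not contradict the statistical rate $\sqrt{\tau/T}$, since $w_t$ adapts to
the current block. In fact the regret is negative when $V$ is large.

Small population risk of the anchor is not enough for the proof. The loss $L_t$
evaluates the anchor on its own training data, and a one-pass method can do worse
there than on fresh data \cite{koren}. We rule this out by proving that the
anchor is stable.

\subsection{Regret for Nonsmooth Losses}

\begin{theorem}\label{th:nonsmooth}
Under Assumptions \ref{a:cvx} and \ref{a:mix}, a proximal algorithm that stores
one example and two vectors has $\Reg\le C\sqrt{T\tau}$.
\end{theorem}

\subsection{Lower Bounds}

\begin{theorem}\label{th:lower}
Let $T$ exceed an absolute constant, let $\Lambda\ge1$, and let $s,\tau$ be
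positive integers with $s\tau\le T$. In each case below there are $d\le T^C$, a
finite $\cZ$ and a loss such that every $(s,\Lambda)$-learner has the stated
regret on some stationary reversible Markov chain satisfying
Assumption~\ref{a:mix}.
\begin{enumerate}
\item[(a)] The loss satisfies Assumptions \ref{a:cvx}--\ref{a:smooth}, and
$\Reg\ge\sqrt{T(1+\tau/s)}\,/(\Lambda\log T)^C$.
\item[(b)] The loss satisfies Assumptions \ref{a:cvx} and \ref{a:sym}, and
$\Reg\ge\sqrt{T\tau}\,/(\Lambda\log T)^C$.
\end{enumerate}
\end{theorem}

In (a), each coordinate of the optimal model is split into two shares, and the
learner finds it only by holding two matching shares at once. Curvature in the
directions touched by the current example limits the profit from predicting that
example. In (b), early examples carry long vectors, and later examples reveal
which signed sum of those vectors is needed.

\section{Related Work}

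Buffers for pairwise learning were introduced by Zhao et al.\ \cite{zhao} and
analyzed by Wang et al.\ \cite{wang} and Kar et al.\ \cite{kar}. The buffer in
Algorithm~\ref{alg:main} uses the replacement rule of \cite{kar}. Gao et al.\
\cite{gao} avoid a buffer for the square loss by storing second moments. The
closest work is that of AlQuabeh et al.\ \cite{aogd,vr}. Combining a moving
average with a random past example is the idea of \cite{aogd}. There the average
is over examples and stands in for the history. Here it is over recent gradients
and predicts the next one.

For Markov data, Duchemin et al.\ \cite{duchemin} convert regret bounds for
pairwise losses into generalization bounds. For pointwise losses, the rate
$\sqrt{\tau/T}$ appears in \cite{duchi}, and Nagaraj et al.\ \cite{nagaraj} show
that a replay buffer helps in least squares with Gaussian autoregressive data. We
know of no earlier trade-off between buffer size and mixing time for all-pairs
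regret.

Several tools are borrowed. We use blocking \cite{yu}, the Hoeffding
decomposition \cite{hoeffding} and the jackknife for U-statistics \cite{arvesen}.
The anchor is a form of streaming proximal SVRG \cite{svrg,xiao,frostig}. The step
from the anchor is follow-the-leader \cite{hazan}, used in the spirit of learning
with predictable sequences \cite{rakhlin}. The stability argument builds on
\cite{hardt,lei}. Theorem~\ref{th:nonsmooth} is a routine combination of blocking,
stability and incremental proximal steps \cite{bertsekas}. The lower bounds draw
on the memory lower bounds for distribution testing \cite{dgkr} and for streaming
linear algebra \cite{dagan}.

\section{Conclusion}

For $s\le T/\tau$, a buffer of $s$ examples divides the mixing time by $s$ for
smooth losses and gives no polynomial gain for nonsmooth ones. Some questions
remain. We have not determined the smooth rate when both $\tau>\sqrt T$ and
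$s>T/\tau$. The algorithm needs an upper bound on $\tau$, may leave the unit ball,
and is analyzed in expectation. Finally, the lower bounds concern classes of
losses, so a particular loss may need less memory.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{th:smooth}}

We may assume that $\tau$ divides $T$, since an incomplete block costs $O(\tau)$.

Iterating Assumption~\ref{a:mix} has two consequences. The joint law of the
training blocks is within $T^{-9}$ of the product of their laws. Also, an example
at distance at least $\tau$ from a set of rounds can be replaced by an independent
draw from $P$, at total variation cost $3T^{-10}$. We use these facts on sums of
at most $T^4$ bounded terms. The errors are $O(1)$ and are absorbed by the terms
of order $\tau$ below, so we treat such variables as independent.

For $w,x,y\in B$ define
\begin{gather*}
\cE(w)=F(w)-F(w^*),\qquad \Delta(x,y)=\ip{\nabla F(x)-\nabla F(y)}{x-y},\\
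D(w;\zeta)=\ell(w,\zeta)-\ell(w^*,\zeta)-\ip{\nabla\ell(w^*,\zeta)}{w-w^*}\in[0,2].
\end{gather*}
Let $\zeta\sim P\otimes P$. Cocoercivity of smooth convex functions and optimality
of $w^*$ give
\begin{equation}\label{eq:coco}
\E\|\nabla\ell(x,\zeta)-\nabla\ell(y,\zeta)\|^2\le\Delta(x,y),\qquad
\tfrac12\E\|\nabla\ell(w,\zeta)-\nabla\ell(w^*,\zeta)\|^2\le\E D(w;\zeta)\le\cE(w).
\end{equation}
The same bounds hold with $g$ or $e$ in place of $\nabla\ell$, because these are
orthogonal projections of it. Since $\|\nabla D\|^2\le2D$, smoothness also gives
\begin{equation}\label{eq:self}
D(x;\zeta)\le2D(y;\zeta)+\|x-y\|^2 .
\end{equation}
Write $a(t)$ for the anchor in round $t$. Put $D_1=0$ and
\[
D_t=\frac1{t-1}\sum_{i<t}D(a(t);z_t,z_i),\qquad \cD=\sum_t\E D_t,\qquad
\varepsilon_k=m_k\tau\,\E\cE(a_k).
\]
The constants $C$ in the next five lemmas do not depend on $c$.

\begin{lemma}[Fluctuations at $w^*$]\label{l:fluct}
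Let $f_t=\nabla F(w^*)+g(w^*,z_t)$, and let $\Xi_k$ be the sum of
$\nabla L_t(w^*)-\nabla F(w^*)$ over epoch $k$. Then
\[
\E\|\nabla L_t(w^*)-f_t\|^2\le C\tau/t,\qquad \E\|\Xi_k\|\le C(\sqrt V+\tau).
\]
\end{lemma}
\begin{proof}
For $t\ge2$, expand the first square over pairs $i,i'<t$. A term has mean zero if
$i$ is at distance at least $\tau$ from both $i'$ and $t$. At most $3\tau(t-1)$
terms remain, each of size $O((t-1)^{-2})$.

The second bound is trivial for $k=1$. For $k\ge2$ let $m=m_k$. The epoch has at
most $12m\tau$ rounds, all with $6m\tau\le t-1\le24m\tau$. By \eqref{eq:hoeff}, the
summand of $\Xi_k$ is
\[
g(w^*,z_t)+\frac1{t-1}\sum_{i<t}g(w^*,z_i)+\frac1{t-1}\sum_{i<t}e(w^*,z_t,z_i).
\]
Nonadjacent $S_r$ are uncorrelated, so any sum of distinct $S_r$ has second moment
at most $3V$. A partial block has sum of norm at most $2\tau$. The first two
parts therefore contribute $C(\sqrt V+\tau)$.

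Expand the square of the total of the third part over $(t,i,t',i')$. A term has
mean zero if one position is at distance at least $\tau$ from the other three.
Otherwise the positions form at most two clusters of diameter at most $3\tau$.
There are at most $C(m\tau)^2\tau^2$ such terms, each of size $O((m\tau)^{-2})$.
So this part contributes $C\tau$.
\end{proof}

\begin{lemma}[Gain from the moving average]\label{l:gain}
$\displaystyle\sum_t\E[L_t(w_t)-L_t(a(t))]\le-\frac V{8R}+C(R\log T+\cD)$.
\end{lemma}
\begin{proof}
Let $o_t=w_t-a(t)$. Let $\bar g_t$ be the mean of $\nabla\ell(a(t),z_t,\cdot)$
over the buffer, with $\bar g_1=0$. Given the stream and the anchors, the slots
are independent and uniform on the history. Hence
$\E\|\bar g_t-\nabla L_t(a(t))\|^2\le1/s$. Also
$\E\ip{\bar g_t}{o_t}=\E\ip{\hat g_t}{o_t}$. Smoothness, Young's inequality and
$\mu\ge1$ give
\[
\E[L_t(w_t)-L_t(a(t))]\le\E\,\phi_t(o_t)+\frac1{2\mu s},\qquad
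\phi_t(o)=\ip{\hat g_t}o+\mu\|o\|^2 .
\]
Within a block, $o_t$ minimizes the sum of the earlier $\phi_i$. This minimizer
has norm at most $1/(2\mu)$, a region on which $\phi_t$ is $2$-Lipschitz. It moves
by at most $1/(\mu j)$ at the $j$th step. The follow-the-leader inequality yields
\[
\sum_{t\in I_r}\phi_t(o_t)\le-\frac1{4R}\Big\|\sum_{t\in I_r}\hat g_t\Big\|^2
+\frac{2(1+\ln\tau)}\mu .
\]
Apply Jensen's inequality to the choices of slots, and use
$\E\|\sum_{I_r}f_t\|^2\ge\E\|S_r\|^2$:
\[
\E\Big\|\sum_{I_r}\hat g_t\Big\|^2\ge\E\Big\|\sum_{I_r}\bar g_t\Big\|^2
\ge\tfrac12\E\|S_r\|^2-\tau\sum_{I_r}\E\|\bar g_t-f_t\|^2 .
\]
Since $\|\nabla L_t(a(t))-\nabla L_t(w^*)\|^2\le2D_t$, Lemma~\ref{l:fluct} gives
$\E\|\bar g_t-f_t\|^2\le C(1/s+\E D_t+\tau/t)$. Sum over blocks, using
$T/(\mu s)\le R$ and $T/(\mu\tau)\le R$.
\end{proof}

We turn to the anchor. Write $\hat G=\nabla F(a)+\rho(a)$. A superscript $(r)$
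means that training block $r$ is replaced by an independent copy, with all other
randomness unchanged. Let $V_k$ be the part of $V$ that comes from epoch $k$.

\begin{lemma}[Jackknife error]\label{l:jack}
In a complete epoch $k$, for fixed $a,a'\in B$,
\begin{gather*}
\E\|\rho(a)\|^2\le C\Big(\frac{V_k}{m^2\tau^2}+\frac{\cE(a)}m+\frac1{mn}\Big),\qquad
\E\|\rho(a)-\rho(a')\|^2\le\frac{C\Delta(a,a')}m,\\
\sum_r\E\|\rho(a)-\rho^{(r)}(a)\|^2\le4\,\E\|\rho(a)\|^2 .
\end{gather*}
\end{lemma}
\begin{proof}
Each reference is used exactly $\tau$ times in the first sum of its batch. So the
terms $g(a,y_j)$ cancel when \eqref{eq:hoeff} is substituted, and
$\rho(a)=\sum_rX_r+\sum_{\{r,r'\}}X_{rr'}$.

There are $m$ terms $X_r=\frac2{m\tau}\sum_{t\in I_r}g(a,z_t)$. The term $X_{rr'}$
collects the values of $e$ that involve two given blocks of one batch, and there
are at most $2mn$ of these. A reference meets at most
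$\lceil\tau/n\rceil\le3\tau/n$ examples of any block. Hence the coefficients in
$X_{rr'}$ have total absolute value at most $6/(mn)$.

Each term has mean zero in each block on which it depends, so the terms are
orthogonal. By \eqref{eq:coco},
$\E\|\sum_{I_r}g(a,z_t)\|^2\le2\E\|S_r\|^2+4\tau^2\cE(a)$. With $\|e\|\le4$ this
proves the first bound. The same expansion for $\rho(a)-\rho(a')$ and
\eqref{eq:coco} prove the second. Finally, $\E\|\rho-\rho^{(r)}\|^2$ is twice the
sum of the second moments of the terms involving $r$, and a term involves at most
two blocks.
\end{proof}

\begin{lemma}[Risk of the anchor]\label{l:risk}
$\varepsilon_k\le C(R/c+\sqrt V)$ for every anchor that is played.
\end{lemma}
\begin{proof}
Write the direction of step $j$ as $\nabla F(x_j)+\rho(a)+\nu_j$. Given the past,
$\nu_j$ has mean zero, and by \eqref{eq:coco} its second moment is at most
$4\cE(x_j)+4\cE(a)$. Convexity and smoothness give
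$\cE(x_{j+1})\le\ip{\nabla F(x_j)}{x_{j+1}-w^*}+\frac12\|x_{j+1}-x_j\|^2$. Combine
this with the optimality condition of the projection and with
$-\ip{\nu_j}{x_{j+1}-x_j}\le\gamma\|\nu_j\|^2+\|x_{j+1}-x_j\|^2/(4\gamma)$. As
$\gamma\le1/2$,
\[
\cE(x_{j+1})\le\frac{\|x_j-w^*\|^2-\|x_{j+1}-w^*\|^2}{2\gamma}
+\gamma\|\nu_j\|^2-\ip{\nu_j}{x_j-w^*}+2\|\rho(a)\| .
\]
Average over $j$, and use $\cE(x_0)\le1$ and $\gamma\le1/100$:
\[
\E\cE(a_{k+1})\le\tfrac1{20}\E\cE(a_k)+\frac C{\gamma m}+3\,\E\|\rho(a_k)\| .
\]
Insert Lemma~\ref{l:jack}. Use $C\sqrt{x/m}\le x/20+5C^2/m$ and
$1/\sqrt{mn}\le1/m+1/\sqrt{ms}$, and multiply by $2m\tau$. Since
$\tau/\gamma=R/c$ and $\tau\sqrt{m/s}\le R$, we obtain
$\varepsilon_{k+1}\le\varepsilon_k/5+C(R/c+\sqrt V)$. Finally
$\varepsilon_1\le2\tau$.
\end{proof}

\begin{lemma}[The anchor on its own history]\label{l:stab}
For small enough $c$, \ $\cD\le C(R/c+\sqrt V)\log T+Cc^2V/R$.
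\end{lemma}
\begin{proof}
Let $U_k=\sum_r\E\|a_k-a_k^{(r)}\|^2$ and $W_k=\sum_r\E\Delta(a_k,a_k^{(r)})$.

\emph{Reduction to stability.} Let $t$ lie in epoch $k\ge2$ and let $i\le t-\tau$.
At most one training block $r$ is at distance less than $\tau$ from $i$. Then
$a_k^{(r)}$, $z_i$ and $z_t$ are independent. If there is no such block, use $a_k$
itself. Each $r$ arises from at most $3\tau$ indices $i$. By \eqref{eq:self} and
\eqref{eq:coco},
\[
\E D_t\le2\,\E\cE(a_k)+\frac{3\tau U_k+2\tau}{t-1}.
\]
The first epoch contributes $O(\tau)$, so
$\cD\le C\sum_k(\varepsilon_k+\tau U_k+\tau)$.

\emph{Two inner loops.} Run the inner loop from $(a,\rho)$ and from $(a',\rho')$
on the same pairs $\zeta_j$. Put $\delta_j=x_j-x_j'$. The two directions differ by
$A_j-B_j+\rho-\rho'$, where
$A_j=\nabla\ell(x_j,\zeta_j)-\nabla\ell(x'_j,\zeta_j)$ and $B_j$ is
$\nabla\ell(a,\zeta_j)-\nabla\ell(a',\zeta_j)$ minus its conditional mean. By
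\eqref{eq:coco} and $\gamma\le1/2$,
\[
\E\|\delta_j-\gamma(A_j-B_j)\|^2
\le\E\|\delta_j\|^2-\gamma\,\E\Delta(x_j,x_j')+2\gamma^2\,\E\Delta(a,a').
\]
Projection is nonexpansive, and
$\|x+y\|^2\le(1+\frac1m)\|x\|^2+(m+1)\|y\|^2$. Unrolling from step $j_0$ to any
$j\le m$ gives
\begin{equation}\label{eq:two}
\E\|\delta_j\|^2+\gamma\sum_{j_0\le i<j}\E\Delta(x_i,x_i')
\le C\,\E\big[\|\delta_{j_0}\|^2+\gamma^2m\Delta(a,a')+\gamma^2m^2\|\rho-\rho'\|^2\big].
\end{equation}

\emph{Summing over the replaced block.} We sum the right side of \eqref{eq:two}
over three kinds of $r$.
\begin{itemize}
\item If $r$ precedes epoch $k$, take $j_0=0$. By Lemma~\ref{l:jack} the total is
at most $C\gamma^2mW_k$.
\item If $r$ is used for $\hat G$, take $j_0=0$. Here $a=a'$, and
Lemma~\ref{l:jack} bounds the total by $C\gamma^2m^2\E\|\rho(a_k)\|^2$.
\item If $r$ is used for $\zeta_i$, the runs agree through $x_i$. Take $j_0=i+1$.
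Then $\E\|\delta_{j_0}\|^2\le2\gamma^2\E\|\nu_i\|^2$, and the total is at most
$C\gamma^2m\,\E[\cE(a_k)+\cE(a_{k+1})]$.
\end{itemize}
Put $\Psi_k=\tau(U_k+\gamma m_kW_k/2)$, so that $\Psi_1=0$. Since $J$ is uniform,
these bounds and Lemma~\ref{l:jack} give
\[
\Psi_{k+1}\le C\gamma\Psi_k
+C\gamma^2\big(V_k/\tau+\varepsilon_k+\varepsilon_{k+1}+\tau+T/s\big).
\]
For small $c$ we have $C\gamma\le1/2$. Also $\gamma^2/\tau\le c^2/R$ and
$\gamma^2T/s\le\tau$. Sum over the $O(\log T)$ epochs and apply
Lemma~\ref{l:risk}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:smooth}]
For $u\in B$ we have $\ip{\nabla F(w^*)}{a-u}\le\ip{\nabla F(w^*)}{a-w^*}\le\cE(a)$.
Convexity of $L_t$ therefore gives
\[
L_t(a(t))-L_t(u)\le D_t+\cE(a(t))+\ip{\nabla L_t(w^*)-\nabla F(w^*)}{a(t)-u}.
\]
The anchor is constant in each epoch, so the last terms sum to at most
$2\sum_k\|\Xi_k\|$, simultaneously for all $u$. By Lemmas \ref{l:fluct},
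\ref{l:gain}, \ref{l:risk} and \ref{l:stab},
\[
\Reg\le-\frac V{8R}+\frac{Cc^2V}R+C(R/c+\sqrt V)\log T .
\]
Fix $c$ with $Cc^2\le1/16$, and use $C\sqrt V\log T\le V/(32R)+8C^2R\log^2T$.
\end{proof}

\section{Proof of Theorem \ref{th:nonsmooth}}

Group the blocks in sixes. An incomplete group costs $O(\tau)$. Let $\zeta_j$ be
the pair of first examples of the two training blocks in group $j$. Play $x_j$
throughout that group, where $x_1=0$, $\gamma=\sqrt{\tau/T}$ and
\[
x_{j+1}=\arg\min_{w\in B}\ \ell(w,\zeta_j)+\|w-x_j\|^2/(2\gamma).
\]
Strong convexity of this objective gives $\|x_{j+1}-x_j\|\le\gamma$ and
\[
\ell(x_j,\zeta_j)-\ell(w^*,\zeta_j)\le\gamma
+\frac{\|x_j-w^*\|^2-\|x_{j+1}-w^*\|^2}{2\gamma}.
\]
Hence $6\tau\sum_j\E\cE(x_j)\le C\sqrt{T\tau}$.

Proximal maps are nonexpansive, so replacing one training block moves every
iterate by at most $2\gamma$. The replacement argument of Lemma~\ref{l:stab}, with
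Lipschitz continuity in place of \eqref{eq:self}, gives
\[
\E[L_t(x_j)-L_t(w^*)]\le\E\cE(x_j)+2\gamma+C\min\{1,\tau/t\}
\]
for $t$ in group $j$. These terms sum to at most $C\sqrt{T\tau}$.

It remains to compare $w^*$ with the best model in hindsight. Every subgradient
of $F$ is the mean of a measurable choice of subgradients of $\ell$ \cite{rw}.
Make such a choice at $w^*$ whose mean, denoted $\nabla F(w^*)$, satisfies the
optimality condition on $B$. Then for all $u\in B$,
\[
\sum_t[L_t(w^*)-L_t(u)]\le2\Big\|\sum_t\big(\nabla L_t(w^*)-\nabla F(w^*)\big)\Big\| .
\]
The first bound of Lemma~\ref{l:fluct} uses neither smoothness nor symmetry. So
the right side has mean at most $C\sqrt V+C\sum_t\sqrt{\tau/t}$. Since
$V\le4T\tau$, this is at most $C\sqrt{T\tau}$. \qed

\section{Proof of Theorem \ref{th:lower}}

Put $\lambda=\ln T$ and $M=\Lambda(sb+d)$. All $o(1)$ terms tend to zero as
$T\to\infty$, uniformly in the other parameters. We fix the learner's random
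string and choose $P$ at random. A lower bound on average implies one for some
fixed $P$.

Let $\omega(w)=\int_0^{(\|w\|-1)_+}\min\{r,1\}\,dr$. This function is convex,
$1$-Lipschitz, $1$-smooth, nonnegative, and zero on $B$.

\begin{lemma}\label{l:root}
There are a loss satisfying Assumptions \ref{a:cvx}--\ref{a:smooth} and an iid
stream on which every learner has regret $\Omega(\sqrt T)$.
\end{lemma}
\begin{proof}
Let $z_t$ be a uniform signed basis vector in dimension $T^3$. Take
$\ell=\frac12\ip w{z+z'}+\omega(w)$, to be halved at the end. Let $\bar z$ be the
mean of the history. The conditional expected loss in round $t$ is at least
$-\|\bar z\|/2-\|\bar z\|^2/8$, and $\E\|\bar z\|^2=1/(t-1)$. So the learner's
expected total is at least $-\sqrt T-O(\lambda)$.

The comparator's total is $-\frac12\|\sum_tc_tz_t\|$, where
$c_t\ge1+\ln(T/t)$ for $t\ge2$. The $z_t$ are orthogonal with probability at least
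$1-1/T$, and $\int_0^1(1-\ln x)^2dx=5$. The regret is thus at least
$(\sqrt5/2-1-o(1))\sqrt T$.
\end{proof}

This proves the theorem when $\tau\le(\Lambda\lambda)^{22}$, and proves (a) when
$\tau\le s$. Otherwise put
\[
h=\Big\lfloor\frac\tau{(\Lambda\lambda)^{20}}\Big\rfloor\ge20\lambda,\qquad
n=\frac Th,\qquad N=\lceil60\lambda n\rceil .
\]
Then $s(\Lambda\lambda)^{20}\le n\le2(\Lambda\lambda)^{20}T/\tau$.

\paragraph{The chain.}
Draw $z_1\sim P$. In each later round, redraw from $P$ with probability
$20\lambda/h$, and otherwise repeat the previous example. This chain is stationary
and reversible. It satisfies Assumption~\ref{a:mix}, because $h$ steps contain no
redraw with probability at most $T^{-20}$. Call the interval from one draw to the
next a \emph{run}. By union and Chernoff bounds, with probability at least
$1-T^{-5}$ there are at most $N$ runs, each of length at most $h$. We condition on
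redraw times of this kind.

\paragraph{The learner's norm.}
Each loss below is $C_0$-Lipschitz for an absolute constant $C_0$. Add
$C_0\omega$ to it. Projecting a model onto $2B$ then never increases its loss, and
the comparator is unaffected. It therefore suffices to treat the loss without
$\omega$ and learners with $\|w_t\|\le2$. Dividing by a constant restores the
normalization. The discarded redraw times change the regret by $O(T^{-4})$.

\paragraph{Two entropy facts.}
Entropies are in bits. If $X$ is a uniform vector of $k$ signs, Pinsker's
inequality and subadditivity give, for any $Y$,
\begin{equation}\label{eq:pinsker}
\E\|\E[X\mid Y]\|^2\le2\big(k-H(X\mid Y)\big).
\end{equation}
Suppose a random index set $S$ is independent of $(X,Y)$ and contains each index
with probability $\pi$. Then Shearer's inequality \cite{shearer} gives
\begin{equation}\label{eq:shearer}
H(X_S\mid Y,S)\ge\pi H(X\mid Y).
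\end{equation}

\subsection*{Part (a): smooth losses}

Set
\[
m=\lfloor n/\lambda^2\rfloor,\quad K=\lceil\Lambda\lambda^4\rceil,\quad
q=\lceil sK\lambda^2\rceil,\quad A=\lceil mK/q\rceil,\quad d=mq .
\]
Note that $q\le m/2$. Divide the $d$ coordinates into $m$ groups of size $q$. Draw
independent uniform signs $\sigma_j$ and $\alpha_{j,k,x}$ for $j\in[d]$,
$k\in[K]$ and $x\in[A]$.

\paragraph{Examples.}
An example $z\sim P$ selects one uniform coordinate in each group. Call the
selected set $S(z)$. For each $j\in S(z)$ and $k\in[K]$, it draws a uniform slot
$x\in[A]$ and a uniform side $y\in\{0,1\}$, and it displays the \emph{share}
$\alpha_{j,k,x}\sigma_j^{\,y}$. The coordinates, slots and sides form its
\emph{address}. Let $\cZ$ consist of all addresses with all choices of shares. Then
$b\le CmK\lambda$, so $sb\le d$ and $M\le2\Lambda d$.

\paragraph{Loss.}
Two examples \emph{collide} at $(j,k)$ if both select $j$ and, for that $k$, they
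have the same slot and opposite sides. If $z,z'$ have exactly one collision, say
at $(j,k)$, let $v(z,z')$ be the $j$th basis vector times the product of the two
shares. On the stream this product is $\sigma_j$. Otherwise let $v(z,z')=0$. Define
\[
\ell(w,z,z')=-\ip w{v(z,z')}+\kappa\psi(\|w_{S(z)}\|)+\kappa\psi(\|w_{S(z')}\|),
\qquad\kappa=\frac{\sqrt d}{128m}\le1,
\]
where $\psi(r)=r^2$ for $r\le2$ and $\psi(r)=4r-4$ for $r>2$. This loss is
symmetric, convex, $O(1)$-Lipschitz and $O(1)$-smooth. It does not depend on
$(\sigma,\alpha)$.

\paragraph{The comparator.}
The number $Q$ of collisions between two independent examples has mean
$\nu=mK/(2qA)\in[\frac14,\frac12]$. Moreover
$\E\,Q(Q-1)\le\nu^2+\nu K/(2A)\le3\nu/4$. Hence
$\Pr(Q=1)\ge\nu-\E\,Q(Q-1)\ge1/16$. At most $h$ earlier examples lie in the current
run. For $u=\sigma/\sqrt d$ we get
\begin{equation}\label{eq:comp}
\sum_t\E L_t(u)\le-\frac{T-1-h(1+\lambda)}{16\sqrt d}+\frac{2\kappa mT}d
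\le-\frac T{32\sqrt d}.
\end{equation}

\paragraph{What the learner knows.}
Let $\Pi_r$ be the memory after run $r$, let $\cA_r$ list the addresses of runs
$1,\dots,r$, and let $X_r$ be the $mK$ shares of run $r$. Addresses are independent
of $(\sigma,\alpha)$. A new address selects each entry of $\alpha$ with probability
$\pi=1/(qA)\le1/(mK)$. Given $\sigma$ and the address, the shares determine the
selected entries. By \eqref{eq:shearer},
\[
H(X_r\mid\sigma,\Pi_{r-1},\cA_r)\ge\pi H(\alpha\mid\sigma,\Pi_{r-1},\cA_{r-1})
\ge\pi(dKA-M)=mK-\pi M .
\]
Thus $I(\sigma;X_r\mid\Pi_{r-1},\cA_r)\le\pi M$. The state $\Pi_r$ is a function of
$Y_r=(\Pi_{r-1},\cA_r,X_r)$, so induction gives
$I(\sigma;\Pi_r\mid\cA_r)\le r\pi M$.

Let $S$ be the set selected in run $r$. It contains each coordinate with
probability $1/q$. A second use of \eqref{eq:shearer} gives
$H(\sigma_S\mid\Pi_{r-1},\cA_r)\ge m-N\pi M/q$. Revealing $X_r$ removes at most
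$\pi M$ further bits. Put $\bar\sigma_j=\E[\sigma_j\mid Y_r]$. By
\eqref{eq:pinsker} and $N\ge q$,
\begin{equation}\label{eq:know}
\E\sum_{j\in S}\bar\sigma_j^2\le2\pi M(N/q+1)\le8\Lambda N/K .
\end{equation}

\paragraph{What the learner gains.}
Fix $t\ge2$ in run $r$. For $j\in S$, let $p_j$ be the fraction of the history
that has exactly one collision with $z_t$, located at coordinate $j$. Both $p_j$
and $w_t$ are functions of $Y_r$. Dropping the last term of the loss and
completing the square,
\[
\E[L_t(w_t)\mid Y_r]\ge\sum_{j\in S}\big(\kappa w_{t,j}^2-p_j\bar\sigma_jw_{t,j}\big)
\ge-\frac1{4\kappa}\sum_{j\in S}p_j^2\bar\sigma_j^2 .
\]
Bound $p_j$ by the fraction $\tilde p_j$ of the history with any collision at
coordinate $j$. Given the current address, earlier runs have such a collision
independently, each with probability at most $1/(2m)$. The current run has none.
So $\tilde p_j$ has conditional mean at most $1/(2m)$ and conditional variance at
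most $h/(2m(t-1))$. Split $\tilde p_j$ into its mean and its deviation, and use
$\bar\sigma_j^2\le1$ on the deviation:
\[
\E\sum_{j\in S}p_j^2\bar\sigma_j^2\le\frac1{2m^2}\E\sum_{j\in S}\bar\sigma_j^2
+\frac h{t-1}.
\]
With \eqref{eq:know}, this gives
\[
\sum_t\E L_t(w_t)\ge-\frac{32T}{\sqrt d}
\Big(\frac{4\Lambda N}{mK}+\frac{m(1+\lambda)}n\Big)
=-O\Big(\frac T{\lambda\sqrt d}\Big).
\]
By \eqref{eq:comp}, the regret is at least $T/(64\sqrt d)$. Since
$d\le(\Lambda\lambda)^CsT/\tau$, part (a) follows.

\subsection*{Part (b): nonsmooth losses}

Let $d'=T^4$ and write
$w=(w_0,x,y)\in\mathbb R\times\mathbb R^N\times\mathbb R^{d'}$. Draw $\sigma$
uniformly from $\{\pm1\}^N$. An example from $P$ is $z=(i,v,j,\sigma_j)$, where
$i,j\in[N]$ and $v\in\{\pm1/\sqrt{d'}\}^{d'}$ are independent and uniform. Let
$\cZ$ be the set of all such tuples, with either sign in the last place. Then
$M\le4\Lambda sd'$. Set
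\[
\delta=\frac1{100},\qquad n_0=\Big\lceil\frac{\delta n}2\Big\rceil,\qquad
n_1=\Big\lfloor\frac{n_0^2}{32N}\Big\rfloor,\qquad
\epsilon=\frac{\delta n_1}{4N^{3/2}}=\Theta\Big(\frac1{\lambda^2\sqrt N}\Big),
\]
and define, reading the sign $\sigma_j$ from the example,
\[
\varphi(w,z)=|x_i-\ip vy|+\big|x_j-\sigma_jw_0/\sqrt N\big|,\qquad
\ell(w,z,z')=\varphi(w,z)+\varphi(w,z')-\epsilon w_0 .
\]
This loss is symmetric, convex and $O(1)$-Lipschitz. It is at least $-2\epsilon$
on $2B$.

\paragraph{The comparator.}
The Gram matrix $\Gamma$ of the vectors $v$ of the runs satisfies
$\E\|\Gamma-I\|_F^2\le N^2/d'$. So $\Gamma\succeq I/2$ with probability $1-o(1)$.
On that event take $w_0=1/2$ and $x=\sigma/(2\sqrt N)$. The equations
$\ip vy=x_i$, one for each run, have a solution with $\|y\|^2\le1/2$. This model
lies in $B$ and makes every $\varphi$ vanish. Off the event, take the zero model.
The comparator's expected total is at most $-(1/2-o(1))\epsilon T$.

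\paragraph{Constraints that arrive in the wrong order.}
Consider the time windows $(0,\delta T]$ and $(\delta T,2\delta T]$. In either one,
the runs that cross its boundary cover at most $2h$ rounds, and the runs shorter
than $\delta T/(4N)$ cover at most $\delta T/4$. Hence each window contains $n_0$
complete runs of length at least $\delta T/(4N)$. Fix them and call them
\emph{long}.

Call $k\in[N]$ \emph{late} if it is the index $i$ of a long run in the first
window, the index $j$ of a long run in the second window, and not the index $j$ of
any run that meets the first window. These three events are independent, and
together have probability at least $\frac14(n_0/2N)^2$. Changing one index changes
the number of late coordinates by at most one, so by the Efron--Stein inequality
this number has variance at most $N$. By Chebyshev's inequality, it is at least
$n_1$ with probability $1-o(1)$.

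Condition on indices with this property. Choose a set $S$ of $n_1$ late
coordinates. For each $k\in S$ choose its two long runs, and let $v_k$ be the
vector of the first. For $t>2\delta T+1$, each long run has weight at least
$\delta/(4N)$ in $L_t$. The triangle inequality gives
\[
|x_k-\ip{v_k}y|+|x_k-\sigma_kw_0/\sqrt N|\ge w_0/\sqrt N-\sigma_k\ip{v_k}y .
\]
Sum over $k\in S$. The choice of $\epsilon$ cancels $w_0$, and we obtain
\begin{equation}\label{eq:late}
L_t(w)\ge-\frac\delta{4N}\Big\langle y,\sum_{k\in S}\sigma_kv_k\Big\rangle .
\end{equation}

\paragraph{What the learner gains.}
Condition also on $\sigma$ outside $S$ and on the vectors of all runs other than
$(v_k)_{k\in S}$. Let $\Pi$ be the memory at the end of the first window. The signs
$\sigma_S$ are uniform and independent of $(\Pi,(v_k)_{k\in S})$, and every later
model is a function of $(\Pi,\sigma_S)$. By \eqref{eq:pinsker}, for $t>2\delta T+1$,
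\[
\E\Big\langle y_t,\sum_{k\in S}\sigma_kv_k\Big\rangle
\le2\,\E\Big\|\sum_{k\in S}\sigma_k\E[v_k\mid\Pi]\Big\|
\le2\Big(\sum_{k\in S}\E\|\E[v_k\mid\Pi]\|^2\Big)^{1/2}
\le2\sqrt{2M/d'} .
\]
With \eqref{eq:late}, this gives $\E L_t(w_t)\ge-C\sqrt{\Lambda s}/N=-o(\epsilon)$,
because $N\ge s(\Lambda\lambda)^{20}$. In the earlier rounds, and when there are
too few late coordinates, use $L_t\ge-2\epsilon$. The regret is at least
$(1/2-4\delta-o(1))\epsilon T\ge\epsilon T/3$. Since
$N\le(\Lambda\lambda)^CT/\tau$, part (b) follows. \qed

\medskip
All the instances above have $d\le2T^4$. Taking $\Lambda=O(\log^2T)$ in
Theorem~\ref{th:lower} therefore matches Theorems \ref{th:smooth} and
\ref{th:nonsmooth} up to polylogarithmic factors, which proves
Theorem~\ref{th:main}.

\end{document}
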